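# Clustering Aggregation and Metric Correlation Clustering within 8/7 + ε

Claude

*Autonomous unpublished manuscript*

We study correlation clustering with distances in $[0,1]$ that obey the triangle inequality, a problem that contains clustering aggregation. Gionis, Mannila, and Tsaparas approximate it within a factor of 3. Later work lowered the factor to slightly below $4/3$, and to $1.21+\varepsilon$ for clustering aggregation. We give a randomized polynomial-time algorithm with expected ratio $8/7+\varepsilon\approx1.143$ for both problems. The algorithm repeatedly removes a few clusters, chosen by forecasting the optimal clustering of the remaining objects. The analysis rests on moment inequalities for the distances between two optimal clusters.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

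Additional Key Words and Phrases: Clustering aggregation, Correlation clustering, Approximation algorithms

## 1. INTRODUCTION

In *clustering aggregation*, also called consensus clustering, several clusterings of one dataset must be replaced by a single clustering that contradicts them on as few pairs as possible. Gionis et al. [2007] record, for each pair of objects, the fraction of inputs that separate it. These fractions obey the triangle inequality, so the task becomes a metric instance of *correlation clustering* [Bansal et al. 2004]. Their main theorem states that the BALLS algorithm has ratio 3 on all metric instances.

The best earlier ratio we know for metric instances is about $4/3-10^{-63}$. It follows from Azizeddin and Kipouridis [2026] by a reduction of Chawla et al. [2015]. For clustering aggregation, Azgor et al. [2026] obtain $1.21+\varepsilon$.

This paper makes the following contributions.

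— We obtain expected ratio $8/7+\varepsilon$ on all metric instances, and hence for clustering aggregation.

— We show that few of the pairs between two optimal clusters can be close, relative to what the optimum pays for separating those clusters.

— We turn this property of the unknown optimum into an algorithm by means of online learning.

Section 2 fixes the notation and states the result. Section 3 presents the algorithms, and Section 4 analyzes them. Earlier work and the ideas we borrow are discussed in Section 5, and Section 6 concludes.

## 2. DESCRIPTION OF THE FRAMEWORK

Let $V$ be a set of $n$ objects. Sums over pairs range over unordered pairs of distinct objects.

**PROBLEM 1 (METRIC CORRELATION CLUSTERING).** *The input consists of rational distances $X_{uv}\in[0,1]$ obeying the triangle inequality. Find a clustering $\mathcal C$ minimizing*
$$d(\mathcal C)=\sum_{\mathcal C(u)=\mathcal C(v)}X_{uv}+\sum_{\mathcal C(u)\ne\mathcal C(v)}(1-X_{uv}).$$

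If $X_{uv}$ is the fraction of $m$ given clusterings that separate $u$ and $v$, then $m\,d(\mathcal C)$ is the number of disagreements of $\mathcal C$ with them. Thus every guarantee for Problem 1 holds for clustering aggregation. Let OPT denote the optimal cost.

**THEOREM 1.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm for Problem 1 returns a clustering of expected cost at most $(8/7+\varepsilon)\,\mathrm{OPT}$.*

Throughout, $\alpha=8/7$, $0<\varepsilon\le1/4$, and $t_+=\max(t,0)$. We put
$$s_{uv}=1-X_{uv},\qquad w_{uv}=1-2X_{uv},$$
and write $s(A,B)$ and $w(A,B)$ for sums over $A\times B$. Joining a separated pair lowers the cost by $w_{uv}$. The triangle inequality reads
$$w_{ux}-w_{vx}\le 1-w_{uv}.\tag{1}$$

Call an instance *trivial* if the pairs with $X_{uv}<1/2$ form disjoint cliques. These cliques are then an optimal clustering. In a nontrivial instance every clustering pays at least $1/2$ on some pair, so $\mathrm{OPT}\ge1/2$.

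**Moves:** A *move* $M$ is a family of disjoint clusters, with union $R(M)\subseteq V$. It *touches* the pairs that have an endpoint in $R(M)$. Its cost $c(M)$ counts $X_{uv}$ for each pair inside one of its clusters, and $s_{uv}$ for each other touched pair. For a vector $y$ with entries $y_{uv}\in[0,1]$, let
$$\ell_y(M)=\sum_{uv\text{ touched by }M}(s_{uv}-w_{uv}y_{uv}).$$
Each summand lies in $[0,1]$. Fix an optimal clustering. Let $y^*_{uv}$ be 1 if it joins $u$ and $v$, and 0 otherwise. Restricting this clustering to the remaining objects gives the following.

**OBSERVATION 1.** *Every move satisfies $\ell_{y^*}(M)\le \mathrm{OPT}(V)-\mathrm{OPT}(V\setminus R(M))$.*

We therefore look for a random move whose expected cost is at most about $\alpha\,\mathbb E\,\ell_{y^*}(M)$, although $y^*$ is unknown.

**Profiles:** A *profile* $x=(y,a,b)$ assigns to each pair three numbers of the form
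$$y\in[0,1],\qquad a=\omega y,\qquad b=\beta(1-y),\qquad\text{with }\omega\in[\tfrac12,1],\ \beta\in[\tfrac78,2].$$
We omit pair subscripts when no confusion arises. The profiles form a product of three-dimensional polytopes. The intended example has $y=y^*$, together with a weighted family of moves made of optimal clusters. There $a$ is the total weight of the moves that join the pair, and $b$ is the total weight of those that touch and separate it. Define
$$C(x)=\sum_{uv}(Xa+sb),\qquad B_{y'}(x)=\sum_{uv}(a+b)(s-wy').$$
In the example, these are the weighted sums of $c(M)$ and of $\ell_{y'}(M)$.

The function $x\mapsto C(x)-\alpha B_y(x)$, with $y$ taken from $x$ itself, is not convex. We use a convex upper bound. For $w>0$ put $\kappa=\sqrt w+\frac14\sqrt{1-w}$ and
$$\iota_\omega(w)=8\big(\kappa-\sqrt{w\omega}\big)^2-\tfrac{1-w}{2}\,\omega,\qquad \varphi_\beta(w)=8\big(\sqrt{2w\beta}-\kappa\big)_+^2 .$$
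For $w\le0$ both functions are zero. The *penalty* of a profile is
$$\Pi(x)=\sum_{uv}\Big[y\,\iota_\omega(w)+(1-y)\big(\varphi_\beta(w)-s\beta\big)\Big].$$

**LEMMA 1.** *Every profile $x=(y,a,b)$ satisfies $C(x)-\alpha B_y(x)\le\Pi(x)/7$. Moreover, $\Pi$ has an affine minorant that is tight at $x$ and has coefficients $O(1)$.*

PROOF. Since $s=X+w$, a pair contributes
$$8wy(1-y)(\beta-\omega)-Xa-sb$$
to $7(C-\alpha B_y)$.

Let $w>0$, and put $P=\kappa-\sqrt{w\omega}$ and $Q=(\sqrt{2w\beta}-\kappa)_+$. Then $P+Q\ge\sqrt w(\sqrt{2\beta}-\sqrt\omega)\ge0$. Also,
$$(\sqrt{2\beta}-\sqrt\omega)^2=\beta-\omega+(\sqrt\beta-\sqrt{2\omega})^2.$$
Hence $wy(1-y)(\beta-\omega)\le y(1-y)(P+Q)^2\le yP^2+(1-y)Q^2$, as required.

If $w\le0$, then $|w|\le X$ and $\omega-\beta\le\omega/8$. So $8wy(1-y)(\beta-\omega)\le Xa$, which again suffices.

Finally, $\iota_\omega$ and $\varphi_\beta$ are convex in $\omega$ and $\beta$, with bounded values and derivatives on the allowed intervals. Replace them by their tangents at the current values, using any tangent where $y\in\{0,1\}$ leaves the value free. The result is affine in $(y,a,b)$. □

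## 3. ALGORITHMS

The constants $K,t,\zeta$ below depend only on $\varepsilon$ and are fixed in Section 4.

**The SEARCH algorithm:** Given $y$, it looks for a move on which
$$F(M)=c(M)-(\alpha+2\varepsilon)\,\ell_y(M)$$
is negative. It tries three kinds of candidates.

(i) Every move that consists of one singleton.

(ii) For every object $u$ and integer $d\ge0$, the following single cluster. Start from the ball of radius $1/2$ around $u$. For each object, compute the change in $F$ caused by flipping its membership alone. Flip the $d$ objects with the smallest signed changes.

(iii) For every union $N$ of $t$ balls of radius $3/4$, a move that minimizes $F$ up to additive error $\zeta|N|^2$ among the moves inside $N$ with at most $K$ clusters.

It returns a candidate with $F<0$ if there is one, and otherwise *fails*. A returned move is nonempty.

**The FORECAST algorithm:** It starts from any profile and runs for $J=\Theta(n^{10}/\varepsilon^4)$ rounds. In a round with current profile $x=(y,a,b)$, it chooses an affine function $h$ of a profile $x'=(y',a',b')$ as follows.

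(a) If $\Pi(x)>2\varepsilon C(x)$, then $h$ is the minorant from Lemma 1 minus $2\varepsilon C$.

(b) Otherwise it runs SEARCH on $y$. If SEARCH fails, then $h(x')=(\alpha+\varepsilon/2)B_y(x')-C(x')$.

(c) If SEARCH returns $M$, then it records $M$ and takes $h(x')=\ell_{y'}(M)$.

The next profile is the Euclidean projection of $x-\nabla h/\sqrt J$ onto the set of profiles. At the end, the algorithm outputs the move of a uniformly random round of type (c).

**The PEEL algorithm:** While the remaining instance is nontrivial, it runs FORECAST on that instance, outputs the clusters of the resulting move, and deletes their objects. A trivial instance is solved exactly.

## 4. THEORETICAL ANALYSIS

Sections 4.1–4.3 construct a profile of small penalty from an optimal clustering. Sections 4.4 and 4.5 show that the existence of this profile makes the algorithms succeed.

### 4.1 Two optimal clusters

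Let $S$ and $T$ be distinct optimal clusters. We call $S\times T$ a *block*, write $\langle\cdot\rangle$ for the average over its pairs, and put $\bar s=\langle s\rangle$. Let $\lambda_S=|S|/(|S|+|T|)$ and $\lambda_T=1-\lambda_S$.

For $v\in T$ let $r_v=2s(v,S)/|S|=1+w(v,S)/|S|$. Define $r_u$ for $u\in S$ symmetrically. On either side, $r$ has average $2\bar s$.

Neither splitting off a set $U\subseteq S$ nor moving it to $T$ lowers the cost. Therefore
$$w(U,S\setminus U)\ge0,\qquad w(U,S\setminus U)\ge w(U,T).\tag{2}$$
All statements below also hold with $S$ and $T$ exchanged.

**LEMMA 2.** *Let $v\in T$, let $q\ge0$, and let $p\ge1$ be an integer. With averages taken over $u\in S$,*
$$\operatorname{avg}\,(w_{uv}-q)_+\le\frac{(r_v-q)_+^2}{4},\qquad \operatorname{avg}\,(w_{uv})_+^p\le\frac{r_v^{p+1}}{2(p+1)},\tag{3}$$
$$\operatorname{avg}\,(r_u-1)_+^p\le\frac{\lambda_S^p\,(2\bar s)^{p+1}}{2(p+1)}.\tag{4}$$

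PROOF. Let $U\subseteq S$ and $f=|U|/|S|$. Summing (1) over $u\in U$ and $x\in S\setminus U$ gives
$$\frac{w(v,U)}{|S|}+\frac{w(U,S\setminus U)}{|S|^2}\le f(r_v-f).\tag{5}$$
Take $U=\{u:w_{uv}>q\}$. By (2), the first average in (3) is at most $f(r_v-q-f)\le(r_v-q)_+^2/4$. The moment bound is the case $q=0$ when $p=1$. For $p\ge2$ it follows from
$$\xi_+^p=p(p-1)\int_0^\infty q^{p-2}(\xi-q)_+\,dq.$$

For (4), fix any $U$ and average (5) over $v\in T$. The second inequality of (2) then gives
$$\frac1{|S|}\sum_{u\in U}(r_u-1)=\frac{w(U,T)}{|S||T|}\le\lambda_Sf(2\bar s-f).$$
Taking $U=\{u:r_u-1>q\}$ yields $\operatorname{avg}(r_u-1-q)_+\le(2\lambda_S\bar s-q)_+^2/(4\lambda_S)$. Integrate as before. □

**LEMMA 3.** *For $A\subseteq S\times T$, let $A_v=\{u:(u,v)\in A\}$ and $A_u=\{v:(u,v)\in A\}$. Then*
$$\sum_{(u,v)\in A}\big(|A_v|+|A_u|\big)\le(|S|+|T|)\sum_{(u,v)\in A}(1-w_{uv}).$$

PROOF. For $(u,v)\in A$, inequality (1) gives
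$$w(u,S\setminus A_v)-w(v,S\setminus A_v)+w(v,T\setminus A_u)-w(u,T\setminus A_u)\le\big(|S|+|T|-|A_v|-|A_u|\big)(1-w_{uv}).$$
Sum this over $A$. Applying (2) to each $A_v$ shows that $\sum_Aw(u,S\setminus A_v)\ge\sum_Aw(u,T)$. Symmetrically, $\sum_Aw(v,T\setminus A_u)\ge\sum_Aw(v,S)$. So the left sides add up to at least
$$\sum_A\big(w(u,A_u)+w(v,A_v)\big)=\sum_A\big(|A_u|+|A_v|\big)w_{uv}.$$
Rearranging proves the claim. □

**LEMMA 4.** *For every integer $p\ge2$ we have $\langle w_+^p\rangle\le\bar s/(p+1)$.*

PROOF. For $v\in T$, let $\psi_v$ be the nonincreasing step function on $[0,1]$ that lists the values $(w_{uv})_+$, $u\in S$, on intervals of equal length. Put
$$G_v=\int_0^1\psi_v^{p-1}(1-2\tau-\psi_v)\,d\tau.$$
Define $\psi_u$ and $G_u$ symmetrically.

Fix $q>0$, let $A=\{(u,v):w_{uv}>q\}$, and let $f=|A_v|/|S|$. Then
$$\int_{\psi_v>q}(1-2\tau-\psi_v)\,d\tau=\frac1{|S|}\sum_{u\in A_v}(1-w_{uv})-f^2.$$
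Lemma 3 says that $\lambda_S$ times the average of this quantity over $T$, plus $\lambda_T$ times its counterpart over $S$, is nonnegative. Integrating against $(p-1)q^{p-2}dq$ gives
$$\lambda_S\operatorname{avg}_{v\in T}G_v+\lambda_T\operatorname{avg}_{u\in S}G_u\ge0.$$
It therefore suffices to prove, for each object,
$$(p+1)\int\psi^p+p^2G\le r/2.\tag{6}$$
Averaging (6) with the same weights then gives the lemma.

Let $\rho=\min(r,1)$ and $\chi(\tau)=(\rho-2\tau)_+$, so that $1-2\tau\le1-\rho+\chi$. The AM–GM inequality on $p^2$ terms gives
$$p^2\psi^{p-1}\chi\le(p^2-p-1)\psi^p+p\chi^{p-1}\psi+\chi^p.$$
Hence the left side of (6) is at most
$$p^2(1-\rho)\int\psi^{p-1}+p\int\chi^{p-1}\psi+\int\chi^p.\tag{7}$$

By (3), $\int\psi^{p-1}\le r^p/(2p)$. For $f\le r/2$, applying (3) with $q=r-2f$ gives
$$\int_0^f\psi\le fq+f^2=\int_0^f(r-2\tau)\,d\tau.$$
The function $\chi^{p-1}$ is nonincreasing and vanishes beyond $r/2$. Consequently
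$$\int\chi^{p-1}\psi\le\int\chi^{p-1}(r-2\tau)\,d\tau=\int\chi^p+\frac{(r-\rho)\rho^p}{2p}.$$
Since $\int\chi^p=\rho^{p+1}/(2p+2)$, expression (7) is at most $\frac12\big(p(1-\rho)r^p+r\rho^p\big)$. For $r\ge1$ this equals $r/2$. For $r<1$ it equals $\frac r2\big(pr^{p-1}-(p-1)r^p\big)\le r/2$. □

When $\bar s$ is small, the second moment admits a better bound.

**LEMMA 5.** *If $\bar s\le2/9$, then $\langle w_+^2\rangle\le\bar s\left(\frac16+\frac34\bar s\right)$.*

PROOF. Assume $\bar s>0$. Let $\mathbb E$ refer to a uniform object on a uniformly chosen side. By (3), $6\langle w_+^2\rangle\le\mathbb E\,r^3$.

Choose $\theta\ge0$ and weights $\xi\in[0,1]$ on $S\cup T$ such that $\xi=1$ where $r>\theta$, $\xi=0$ where $r<\theta$, and $\mathbb E\,\xi=\theta/2$. They are found by raising $\theta$ from zero and treating ties fractionally. Every pair satisfies
$$s_{uv}\ge s_{uv}(\xi_u+\xi_v)-\xi_u\xi_v.$$
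Averaging gives $\bar s\ge\mathbb E[\xi r]-\theta^2/4$. Hence
$$0\le\mathbb E(r-\theta)_+=\mathbb E[\xi r]-\theta^2/2\le\bar s(1-\nu),\qquad\text{where }\nu=\frac{\theta^2}{4\bar s}.$$
In particular, $\nu\le1$ and $\theta<1$.

Put $m=(r-1)_+$. Checking the three ranges of $r$ shows that
$$r^3\le\theta^2r+(1+\theta)(r-\theta)_++(2-\theta-\theta^2)m+3m^2+m^3.$$
By (4), $\mathbb Em\le\bar s^2/2$, $\mathbb Em^2\le2\bar s^3/3$, and $\mathbb Em^3\le\bar s^4$. We also have $\theta\le\nu/2+2\bar s$ and $\theta+\theta^2\ge8\nu\bar s$. Therefore
$$\begin{aligned}\frac{\mathbb E\,r^3}{\bar s}&\le8\nu\bar s+(1-\nu)\left(1+\tfrac\nu2+2\bar s\right)+\bar s-4\nu\bar s^2+2\bar s^2+\bar s^3\\&=1+3\bar s+2\bar s^2+\bar s^3+\nu H-\tfrac{\nu^2}2\\&\le1+\bar s\left(3+2\bar s+\bar s^2+\frac{H_+^2}{2\bar s}\right),\end{aligned}$$
where $H=6\bar s-4\bar s^2-\frac12$. Both $H$ and $H/\bar s$ increase on $(0,2/9]$. At $\bar s=2/9$ we have $H=103/162$, so the last parenthesis is below $4.41<9/2$. □

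### 4.2 Penalty estimates

For $0\le\gamma\le2/5$ define
$$\sigma(\gamma)=\frac{10\gamma}{9(1.2-\gamma)}.$$
This function is increasing, with $\sigma(1/5)=2/9$ and $\sigma(2/5)=5/9$. Moreover,
$$\sigma(\gamma_1)\sigma(\gamma_2)\le\sigma\!\left(\tfrac{\gamma_1+\gamma_2}2\right)^2,\tag{8}$$
because for a fixed sum $\gamma_1+\gamma_2$ the left side increases with $\gamma_1\gamma_2$.

**LEMMA 6.** *For all $w$ and all $\gamma\in[0,2/5]$ we have $\iota_{1-\gamma}(w)\le1.4\,\sigma(\gamma)$.*

PROOF. Assume $w>0$, and let $\eta=1-\sqrt{1-\gamma}\le0.226$. Expanding gives
$$\iota_{1-\gamma}(w)=8\eta^2w+4\eta\sqrt{w(1-w)}+\eta(1-\eta/2)(1-w).$$
Put $\mu=2.59+3\eta+2.8\eta^2$. Then
$$(\mu-8\eta)(\mu-1+\eta/2)\ge4.1181+1.115\eta-5.796\eta^2-4.2\eta^3\ge4.$$
The last step holds because the cubic is concave and exceeds 4 at both $0$ and $0.226$. Both factors on the left are positive, so AM–GM gives $\iota_{1-\gamma}(w)\le\eta\mu$.

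Finally, $1.4\,\sigma(\gamma)=\eta(28-14\eta)/(10.8-18\eta+9\eta^2)$, and
$$\mu\,(10.8-18\eta+9\eta^2)=27.972-14.22\eta-0.45\eta^2-23.4\eta^3+25.2\eta^4\le28-14\eta.\qquad\square$$

**LEMMA 7.** *Every block satisfies the following.*

(a) *For all $\beta\le2$, $\langle\varphi_\beta\rangle\le3.5\,\bar s$. If also $\bar s\le1/30$, then $\langle\varphi_\beta\rangle\le\beta\bar s$.*

(b) *Let $\gamma\in[0,1/5]$ and $\beta\le2-2\gamma$. If $\gamma=1/5$ or $\bar s\le\sigma(\gamma)$, then $\langle\varphi_\beta\rangle\le\beta\bar s$.*

(c) *If $7/8\le\beta\le1.03$, then $\langle\varphi_\beta\rangle\le(\beta-0.7)\bar s$.*

PROOF. We first bound $\varphi_\beta$ by polynomials at five values of $\beta$. For $w>0$ let $z=\sqrt{(1-w)/w}$, so that $w=1/(1+z^2)$. For any $k\ge4(\sqrt{2\beta}-1)$,
$$\varphi_\beta(w)\le w^pg(z),\qquad g(z)=\tfrac12(k-z)_+^2(1+z^2)^{p-1}.$$
The function $g$ is nonincreasing, except between the real roots of $pz^2-(p-1)kz+1$. The table gives upper bounds on its local maxima.

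| $\beta$ | $k$ | $p$ | $g(0)$ | $g$ at the larger root | bound on $\varphi_\beta(w)$ |
|---|---|---|---|---|---|
| 2 | 4 | 2 | 8 | 10.29 | $10.3\,w^2$ |
| 1.8 | 3.59 | 2 | 6.45 | 7.105 | $7.11\,w^2$ |
| 1.6 | 3.156 | 2 | 4.981 | 4.674 | $4.68\,w^2+0.8\,w^{69}$ |
| 1.03 | 1.742 | 3 | 1.518 | 1.207 | $1.22\,w^3+0.34\,w^{15}$ |
| 7/8 | 1.292 | 4 | 0.835 | no real root | $0.84\,w^4$ |

Two rows need a further check.

— For $\beta=1.6$, we have $g\le4.68$ on $z\ge0.12$. On $z\le0.12$ we have $0.8\,w^{67}>0.301$.

— For $\beta=1.03$, we have $g\le1.22$ on $z\ge0.4$. On the intervals $[0,0.1]$, $[0.1,0.25]$, and $[0.25,0.4]$, the function $g$ is at most $1.518$, $1.376$, and $1.257$, respectively. On the same intervals $1.22+0.34\,w^{12}$ is at least $1.521$, $1.384$, and $1.277$.

Recall that $\varphi_\beta$ is convex in $\beta$, and note that $\varphi_\beta/\beta$ is nondecreasing in $\beta$.

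(a) It suffices to take $\beta=2$. Lemma 4 gives the first claim. Lemma 5 gives the second, since $10.3\,(\frac16+\frac1{40})<2$.

(b) It suffices to take $\beta=2-2\gamma$. For $\gamma=1/5$, Lemma 4 gives $\langle\varphi_{1.6}\rangle\le(1.56+0.012)\bar s$. Otherwise $\bar s\le\sigma(\gamma)$, and Lemma 5 gives
$$\langle w_+^2\rangle\le\bar s\,\frac{3+10\gamma}{18-15\gamma}.$$
Interpolate between consecutive rows of the table, and bound the term $w^{69}$ by Lemma 4. It remains to verify
$$\begin{aligned}(10.3-31.9\gamma)\,\frac{3+10\gamma}{18-15\gamma}&\le2-2\gamma&&\text{on }[0,0.1],\\(9.54-24.3\gamma)\,\frac{3+10\gamma}{18-15\gamma}+0.12\gamma-0.012&\le2-2\gamma&&\text{on }[0.1,0.2].\end{aligned}$$
These are equivalent to $349\gamma^2-73.3\gamma+5.1\ge0$ and $274.8\gamma^2-90.84\gamma+7.596\ge0$. Both quadratics have negative discriminant.

(c) By convexity, only the endpoints matter. Lemma 4 gives $\langle\varphi_{7/8}\rangle\le0.168\,\bar s$ and $\langle\varphi_{1.03}\rangle\le0.327\,\bar s$. □

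### 4.3 A profile with small penalty

Call a move $M$ *$K$-simple* if it meets three conditions:

— It has at most $K$ clusters.

— Each of its objects has average distance at most $1/2$ to its own cluster.

— It has only one cluster, or $c(M)\ge|R(M)|^2/K$.

**THEOREM 2.** *There is a constant $K=K(\varepsilon)$ with the following property. Every instance has a nonnegatively weighted family of $K$-simple moves, made of optimal clusters, that defines a profile $x^*=(y^*,a^*,b^*)$ with $\Pi(x^*)\le\frac\varepsilon2\mathrm{OPT}$.*

The idea is as follows. Lowering the total weight of a cluster reduces the penalty of its blocks, but creates penalty inside it. Each cluster pays for this by usually being removed together with one expensive neighbor, which makes the penalty of that block negative.

PROOF. Let $L=\lceil20/\varepsilon\rceil$. An optimal cluster $S$ is *rich* if $s(S,V\setminus S)\ge L|S|^2$. A block is *eligible* if $\bar s\ge1/30$ and neither of its clusters is rich. For an eligible block we have $|S||T|/30<L|T|^2$, so
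$$s(S,T)\ge\frac{|S|^2}{900L}.\tag{9}$$
Thus every cluster lies in at most $900L^2$ eligible blocks.

**Ownership:** Scan the eligible blocks in nonincreasing order of their *cost* $s(S,T)$. Give each block to one of its two clusters that owns nothing yet, if there is such a cluster. Let $t_S$ be the cost of the block owned by $S$, or zero if there is none. An eligible block that remains unowned has
$$s(S,T)\le\min(t_S,t_T).\tag{10}$$

**Groups:** The owned blocks form a graph on the clusters, with at most one cycle in each component. Delete the cheapest edge of each cycle longer than $L$. Root each component at its remaining cycle, or at any vertex if it has none. Classify the other edges by their depth modulo $L$, and delete the cheapest class.

The deleted blocks cost at most $2\,\mathrm{OPT}/L$ in total. We call the remaining components *groups*. They have diameter at most $3L$ and bounded degree, so each contains at most $K_0=K_0(L)$ clusters.

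**Weights:** For rich $S$ let $\gamma_S=2/5$. Otherwise let $\gamma_S$ be the largest $\gamma\le2/5$ with $\sigma(\gamma)\le t_S/|S|^2$. Put
$$\omega_S=1-\gamma_S,\qquad\pi_S=\min\Big(\omega_S,\sqrt{2\omega_S-7/8}\Big).$$
Then $0\le\omega_S-\pi_S\le0.03$, and the difference is zero when $\omega_S\ge0.65$.

In each group, select every cluster $S$ independently with probability $\pi_S$. Give each nonempty outcome, viewed as a move, weight equal to its probability. In addition, give the move $\{S\}$ weight $\omega_S-\pi_S$.

These moves are $K$-simple for $K=1800LK_0$. The distance condition follows from (2). For a move with several clusters, (9) gives
$$c(M)\ge\frac12\sum_{S\in M}\frac{|S|^2}{900L}\ge\frac{|R(M)|^2}K.$$

A pair inside $S$ has $a^*=\omega_S\in[3/5,1]$. A pair in $S\times T$ has $b^*=\beta_{ST}$, where
$$\beta_{ST}=\begin{cases}\omega_S+\omega_T-\pi_S\pi_T&\text{if $S$ and $T$ share a group,}\\\omega_S+\omega_T&\text{otherwise.}\end{cases}$$
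Since $\pi_S\pi_T\le(\pi_S^2+\pi_T^2)/2\le\omega_S+\omega_T-7/8$, we have $\beta_{ST}\ge7/8$. So $x^*$ is a profile.

Within a group,
$$\beta_{ST}=1-(1-\pi_S)(1-\pi_T)+(\omega_S-\pi_S)+(\omega_T-\pi_T)\le1.03.$$
Indeed, if both differences are positive, then the subtracted product exceeds $0.35^2>0.06$.

**Pairs within clusters:** By Lemma 6, the pairs inside $S$ have total penalty at most $0.7\,\sigma(\gamma_S)|S|^2$. If $S$ is not rich, this is at most $0.7\,t_S$. If $S$ is rich, it is at most $0.4\,s(S,V\setminus S)/L$. The rich clusters thus contribute at most $0.8\,\mathrm{OPT}/L$.

**Unowned blocks:** A block has penalty $|S||T|\big(\langle\varphi_\beta\rangle-\beta\bar s\big)$ with $\beta=\beta_{ST}$. We show that this is nonpositive for every unowned block. Let $\gamma=\min\big(\frac15,\frac{\gamma_S+\gamma_T}2\big)$, so that $\beta\le2-2\gamma$. If $\gamma=1/5$, Lemma 7(b) applies.

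Otherwise $\gamma_S,\gamma_T<2/5$, so neither cluster is rich. If $\bar s<1/30$, Lemma 7(a) applies. If not, the block is eligible, and (10) and (8) give
$$\bar s^2\le\frac{t_S}{|S|^2}\cdot\frac{t_T}{|T|^2}=\sigma(\gamma_S)\sigma(\gamma_T)\le\sigma(\gamma)^2.$$
Lemma 7(b) applies again.

**Owned blocks:** If the block owned by $S$ was not deleted, its penalty is at most $-0.7\,t_S$ by Lemma 7(c). This cancels the penalty inside $S$. If it was deleted, its penalty is at most $3.5\,t_S$ by Lemma 7(a).

Adding all contributions,
$$\Pi(x^*)\le\frac{0.8\,\mathrm{OPT}}L+4.2\cdot\frac{2\,\mathrm{OPT}}L\le\frac\varepsilon2\mathrm{OPT}.\qquad\square$$

### 4.4 The SEARCH algorithm

**LEMMA 8.** *For suitable constants $t$ and $\zeta$, SEARCH runs in polynomial time. If it fails, then $c(M)\ge(\alpha+\varepsilon)\ell_y(M)$ for every $K$-simple move $M$.*

PROOF. Write $F(v)$ for the value of the move whose only cluster is $\{v\}$. Then
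$$F(M)=\sum_{v\in R(M)}F(v)+\sum_{uv\subseteq R(M)}F_{uv},\qquad|F_{uv}|\le3,\tag{11}$$
where, for a given pair, $F_{uv}$ depends only on whether $M$ joins it.

**Running time:** Only step (iii) needs an argument. Encode a move inside $N$ by labels $0,\dots,K$, with 0 meaning absent. Extend $F$ multilinearly to fractional labelings $\xi$:
$$F(\xi)=\sum_{v,i}\xi_{vi}\big(F_{vi}+\tfrac12H_{vi}(\xi)\big).$$
Here $F_{vi}$ is the unary term. The linear function $H_{vi}$ sums the expected pair terms at $v$ when $v$ has label $i$.

A uniform sample of $j$ objects, carrying their labels in an optimal labeling $\xi^*$, gives an unbiased estimate $\hat H$ with
$$\mathbb E\|\hat H-H(\xi^*)\|_1\le3(K+1)|N|^2/\sqrt j.$$
This is at most $\zeta|N|^2$ for a constant $j$. For every labeled sample, use linear programming to minimize
$$\sum_{v,i}\xi_{vi}\big(F_{vi}+\tfrac12\hat H_{vi}\big)+\tfrac12\|H(\xi)-\hat H\|_1.$$
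This objective lies between $F(\xi)$ and $F(\xi)+\|H(\xi)-\hat H\|_1$. Round each solution one object at a time without increasing $F$, and keep the best. The error is at most $\zeta|N|^2$.

**Correctness:** Suppose that a $K$-simple move $M$ has $c=c(M)<(\alpha+\varepsilon)\ell_y(M)$. Then $F(M)<-\varepsilon c/2$. We show that some candidate has negative value.

By step (i), we may assume that $F(v)\ge0$ for all $v$. Let $R=R(M)$ and $m=|R|$. By (11), $F(M)\ge-3m^2/2$, so $c\le3m^2/\varepsilon$. Put $\vartheta=\min\big(\frac1{2K},\frac\varepsilon{96}\big)$.

*Case $c\le\vartheta m^2$.* Here $M$ is a single cluster. Some $u\in R$ pays at most $2c/m$ on its incident pairs. The ball of radius $1/2$ around $u$ therefore differs from $R$ in $d\le4c/m$ objects. By (11), the effect of any $d$ flips is within $3d^2/2$ of the sum of their separate effects. So step (ii) finds a value at most
$$F(M)+3d^2\le F(M)+48\vartheta c<0.$$

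*Case $c>\vartheta m^2$.* Draw $t$ centers independently and uniformly from $R$. A ball of radius $3/4$ around such a center has expected size at most $m+4c/m\le13m/\varepsilon$. By Markov's inequality, each object of a cluster $S\in M$ is within distance $3/4$ of at least a third of $S$. The expected number of uncovered objects of $R$ is thus at most
$$\sum_{S\in M}|S|\,e^{-t|S|/(3m)}\le3Km/t.$$
Hence some union $N$ has $|N|\le39tm/\varepsilon$ and misses at most $9Km/t$ objects of $R$. Dropping the missed objects from $M$ raises $F$ by at most $27Km^2/t$, because the unary terms are nonnegative.

Choose $t$ so that this increase is at most $\varepsilon\vartheta m^2/4$. Then choose $\zeta$ so that $\zeta(39t/\varepsilon)^2\le\varepsilon\vartheta/4$. Step (iii) finds a value at most $F(M)+\varepsilon c/2<0$. □

### 4.5 The FORECAST and PEEL algorithms

We use the following theorem of Zinkevich [2003]. Consider projected gradient descent with step size $\eta$ on a closed convex set of diameter $D$. Let $h_1,\dots,h_J$ be any affine functions with gradient norms at most $G$, possibly chosen adaptively. Then the iterates satisfy, for every point $x^*$ of the set,
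$$\sum_{j}\big(h_j(x_j)-h_j(x^*)\big)\le\frac{D^2}{2\eta}+\frac{\eta G^2J}2.$$

In FORECAST we have $D,G=O(n)$, so the right side is a quantity $\Delta=O(n^2\sqrt J)$. The argument below tolerates sufficiently small inverse-polynomial errors. Polynomially many bits therefore suffice for the square roots and the iterates. We keep $n$ for the size of the original instance.

**LEMMA 9.** *On a nontrivial instance, FORECAST returns a nonempty move $M$ with*
$$\mathbb E\,c(M)\le(\alpha+2\varepsilon)\big(\mathbb E\,\ell_{y^*}(M)+\varepsilon/n\big).$$

PROOF. Take $x^*$ from Theorem 2. We have $C(x^*)\ge\mathrm{OPT}/2\ge1/4$, and hence $\Pi(x^*)\le\varepsilon C(x^*)$.

In a round of type (a), $h(x)>0$ and $h(x^*)\le-\varepsilon C(x^*)\le-\varepsilon/4$.

In a round of type (b), Lemma 1 gives $(1-2\varepsilon/7)\,C(x)\le\alpha B_y(x)$, which implies $h(x)\ge0$. Summing Lemma 8 over the weighted moves of Theorem 2 gives $C(x^*)\ge(\alpha+\varepsilon)B_y(x^*)$. Therefore
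$$h(x^*)\le-\frac{\varepsilon/2}{\alpha+\varepsilon}\,C(x^*)\le-\frac\varepsilon{16}.$$

Let $J'$ be the number of rounds of type (c). Zinkevich's bound now yields
$$\frac\varepsilon{16}(J-J')+\sum_{j\text{ of type (c)}}\big(\ell_{y_j}(M_j)-\ell_{y^*}(M_j)\big)\le\Delta.$$
Each summand is at least $-n^2$, and $\Delta\le\varepsilon J/32$ for our choice of $J$. It follows that $J'\ge\varepsilon J/(64n^2)>0$. The average summand is then at most
$$\frac{\Delta}{J'}=O\!\left(\frac{n^4}{\varepsilon\sqrt J}\right)\le\frac\varepsilon n,$$
provided the constant in $J$ is large enough. Finally, every recorded move satisfies $c(M_j)<(\alpha+2\varepsilon)\ell_{y_j}(M_j)$. □

PROOF OF THEOREM 1. A trivial input is solved exactly, so assume $\mathrm{OPT}\ge1/2$. PEEL makes at most $n$ moves, each in polynomial time. The cost of its output is the sum of the costs of these moves, plus the optimum of the final trivial instance.

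Apply Lemma 9 at each step, conditioned on the earlier steps, with $y^*$ an optimal clustering of the objects that remain at that step. By Observation 1, the terms $\ell_{y^*}(M)$ and the final optimum add up to at most OPT. The expected cost is therefore at most
$$(\alpha+2\varepsilon)(\mathrm{OPT}+\varepsilon)\le(\alpha+2\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}\le(\alpha+6\varepsilon)\,\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. □

## 5. RELATED WORK

Ailon et al. [2008] obtained ratio 2 for metric instances and $4/3$ for clustering aggregation, and van Zuylen and Williamson [2009] derandomized these results. Chawla et al. [2015] reached $1.5$ for metric instances. They also reduced distances in $[0,1]$ to the unweighted problem. For the unweighted problem, rounding the cluster LP gives ratios $1.485+\varepsilon$ [Cao et al. 2024] and $1.3865+\varepsilon$ [García-Soriano and Schohn 2026]. Combining it with a semidefinite program gives $4/3-10^{-63}$ [Azizeddin and Kipouridis 2026]. The $(1.21+\varepsilon)$-approximation of Azgor et al. [2026] for clustering aggregation runs in expected linear time. Clustering aggregation is APX-hard already for three inputs [Bonizzoni et al. 2005].

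Several of our ingredients come from earlier work. Charging a removed cluster to the pairs it touches underlies the analyses of BALLS and of pivot algorithms. Our weighted families of moves are modeled on the cluster LP and its cluster-based rounding [Cao et al. 2024]. Unlike there, a move may contain several clusters, and objects may be covered at different rates.

The three kinds of candidates in SEARCH follow the separation oracle of García-Soriano and Schohn [2026]. They also suggest using such an oracle to remove clusters greedily against a fixed LP solution. Our algorithm instead compares with a fresh optimum after each move, which keeps the inequalities of Section 4.1 available.

Step (iii) uses the exhaustive sampling of Arora et al. [1999]. Cutting by depth modulo $L$ is the shifting technique of Baker [1994]. Obtaining a mixed strategy from responses to a no-regret learner follows Freund and Schapire [1999].

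## 6. CONCLUDING REMARKS

We have shown that metric correlation clustering, and with it clustering aggregation, can be approximated within $8/7+\varepsilon$. Returning the best of several runs gives the same guarantee with high probability. Unlike BALLS, the algorithm is randomized, and its running time is a polynomial of very large degree depending on $\varepsilon$. We do not claim that $8/7$ is the best possible ratio. Finding a deterministic or a practical algorithm with this guarantee remains open.
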